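# A Dichotomy for Feedback in Discrete Memoryless Relay Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We consider discrete memoryless networks with one sender, one receiver and any number of relays, in which each transmitting node is given a prescribed set of past channel outputs without noise. If every relay is given the receiver's output and the relays' sets are ordered by inclusion, decode-and-forward is known to meet the cut-set bound. We prove that for every other configuration, no algorithm computes the capacity of all channels with finite alphabets and rational transition probabilities, even within an additive constant. These configurations include the relay channel with receiver-transmitter feedback, relay-transmitter feedback or both, and the two-relay network whose receiver feeds its output back to all nodes. We also prove that it is undecidable whether receiver-transmitter feedback increases the capacity of a given relay channel. The proofs use the undecidability theorem for subgroup tests.**

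*Keywords- relay network; partial feedback; receiver-transmitter feedback; cut-set bound; computability.*

## I. INTRODUCTION

Feedback provided one of the first capacity theorems for relaying. Cover and El Gamal [1] showed that the cut-set bound is achievable when the relay is given the receiver's past outputs. Gabbai and Bross [2] and Bross and Wigger [3] studied feedback that reaches only the sender. They obtained achievable rates, and capacity results for special channels.

For several relays, Aref [4] found the capacity when each relay is given the outputs of the receiver and of all later relays. Multi-relay decode-and-forward was developed further in [5], [6]. Tebbi, Mirmohseni, Ahmadian Attari and Aref [7] gave an achievable rate for two relays with receiver-transmitter feedback, and Wu [8] gave schemes for networks with rate-limited feedback. These works leave a basic question open: which feedback links suffice for a general capacity formula?

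There are negative results for other models. Capacity is uncomputable for finite-state channels [9], and noncomputability results also hold for such channels with feedback [10]. Wydaeghe [11] constructed a Gaussian network with many relays whose capacity is noncomputable. The closest result is due to Peng, who ruled out approximation within one bit for the discrete memoryless channel with one relay. We know that result through its description in [11, Sec. 1], and claim nothing new for the relay channel without feedback. Hardness does not automatically survive feedback, as [1] shows.

In this paper we answer the question for every configuration of noiseless output feedback and every number of relays. The configurations covered by the argument of [1], [4] are the only ones with computable capacity. Feedback to the sender plays no part in the criterion.

We construct channels on which a nearly optimal relay must retransmit its random observations in a permuted order, even if the sender learns all past outputs. The permutations must pass a subgroup test. Approximating the value of such a test is undecidable by the work of Bowen, Chapman, Lubotzky and Vidick [12], [13], which builds on MIP\*=RE [14]. We also use Marton's coupling [15], a stability lemma of the type proved in [16], [17], and privacy amplification [18].

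Section II gives the definitions, Section III states the results, and Section IV proves them. Section V concludes. The appendices prove the converse lemma on which the negative results depend.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms have base 3, so rates are in trits. We write $[n]=\{1,\dots,n\}$, use $X^i$ for the first $i$ terms of a sequence, and put $Y_O=(Y_j)_{j\in O}$.

*Definition 1:* A network with $N\ge1$ relays is a memoryless channel $p(y_0,\dots,y_N|x_0,\dots,x_N)$ on finite alphabets. The sender transmits $X_0$, relay $j$ transmits $X_j$, and the receiver observes $Y_0$. A *feedback configuration* consists of sets $O_0,\dots,O_N\subseteq\{0,\dots,N\}$, with $j\in O_j$ for $j\ge1$.

At time $i$, the sender's input is a function of a uniform message $M$ and $Y_{O_0}^{i-1}$. The input of relay $j$ is a function of $Y_{O_j}^{i-1}$. The receiver decodes from $Y_0^n$. Capacity is the supremum of rates achievable with vanishing average error probability.

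*Definition 2:* A configuration is *nested* if $0\in O_j$ for every relay $j$, and $O_1,\dots,O_N$ are totally ordered by inclusion.

The cut-set bound means the usual bound [19, Ch. 18] for the network in which node $j$ has output $Y_{O_j}$. Channels given to or produced by algorithms have rational transition probabilities.

*Definition 3:* Let the free group on a finite nonempty set $S$ act on a finite nonempty set. A *challenge* accepts or rejects a point according to which of finitely many specified words fix it. A *subgroup test* is a rational distribution on finitely many challenges. The *value* of the action is the acceptance probability for a random challenge and a uniform point.

*Fact 1 ([12, Theorems 7.3 and 7.4], [13]):* From a Turing machine one can compute a subgroup test and a rational $\lambda>0$ with the following property. If the machine halts, some finite action has value 1. Otherwise every finite action has value at most $1-\lambda$.

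Let $\Omega$ be a ball of positive radius about the identity $e$ that contains all words in the test. Let $\mathcal A$ consist of the subsets of $\Omega$ accepted by every challenge of positive probability. Call a point $z$ *good* if
$$\{w\in\Omega:wz=z\}\in\mathcal A,$$
and *bad* otherwise. If the machine halts, some finite action has no bad points. Otherwise every finite action has a fraction at least $\lambda$ of bad points.

We also add $\{e,s\}$ to $\mathcal A$ for one $s\in S$. This makes no new point good, because a point fixed by $s$ is fixed by $s^{-1}$.

*Fact 2 ([15]):* Every random $A\in\mathbb Z_3^r$ can be coupled with a uniform $\bar A\in\mathbb Z_3^r$ so that their expected Hamming distance is at most $\sqrt{r(r-H(A))}$.

## III. MAIN RESULTS

*Theorem 1:* Fix $N\ge1$ and a feedback configuration. The following are equivalent.

(a) The configuration is nested.

(b) The capacity of every channel equals its cut-set bound.

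(c) One algorithm computes the capacity of every channel to any requested precision.

(d) One algorithm estimates the capacity of every channel within $\varphi(L)$, for some computable $\varphi:\mathbb N\to\mathbb N$ with $\varphi(L)/L\to0$. Here $L$ is the logarithm of the product of all alphabet sizes, rounded up.

The new implication is (d)⇒(a). It follows from two constructions.

*Theorem 2:* From a Turing machine one can compute a one-relay channel and an integer $R^*$ such that, for $O_1=\{1\}$ and every choice of $O_0$, the capacity $C$ satisfies
$$C=R^*\ \text{ if the machine halts},\qquad C\le R^*-1\ \text{ otherwise}.\tag{1}$$

*Theorem 3:* From a Turing machine one can compute a two-relay network and an integer $R^*$ such that (1) holds for every configuration with $2\notin O_1$ and $1\notin O_2$.

The last result concerns the gain from feedback.

*Theorem 4:* From a Turing machine one can compute a one-relay channel and an integer $R^*$ such that the capacity with receiver-transmitter feedback is $R^*$, while the capacity without feedback is $R^*$ if and only if the machine halts. Hence it is undecidable whether this feedback increases capacity.

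*Remark 1:* Theorem 2 covers both partial feedback models of [2]. The model of [7] has $O_0=\{0\}$, $O_1=\{1\}$ and $O_2=\{2\}$. By Theorem 3, its capacity remains uncomputable when both relays also learn $Y_0$ and the sender learns every output.

*Remark 2:* For a configuration that is not nested, our reductions show that no algorithm lists upper bounds converging to capacity. Such an algorithm would enumerate the non-halting machines. This excludes finite-letter max-min formulas in mutual informations with computable cardinality bounds, factorization constraints and non-strict information constraints. Evaluating such a formula on finer grids, with correspondingly relaxed constraints, would give converging upper bounds by compactness.

*Remark 3:* The alphabets depend on the machine. We make no claim about a fixed alphabet size or about Gaussian channels.

## IV. PROOFS

All three channels use one building block. Fix $\Omega,\mathcal A,\lambda$ as in Section II. Constants in $O(\cdot)$ are computable from $\Omega$ alone.

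*Slots and modes:* Put
$$F=\{0,1,\dots,|\Omega|\},\quad k=|F|,\qquad \Lambda=F\times\Omega\times\{1,2\},\quad d=|\Lambda|.$$
Elements of $\Lambda$ are *slots*. A *mode* is a tuple $\mu=((c_w)_{w\in\Omega},c_*)$ of colors in $F\setminus\{0\}$ such that
$$\{w:c_w=c_e\}\in\mathcal A.\tag{2}$$
Modes exist because $\{e,s\}\in\mathcal A$. Given $\mu$ and $x\in\mathbb Z_3^\Lambda$, obtain $\tilde x$ by replacing $x_{0,w,1}$ with $x_{0,e,1}$ whenever $c_w=c_e$.

*Ports:* There is one port for each slot and one for each pair $(u,w)$ with $u,w,wu\in\Omega$. Together with $x$ and $\mu$, a *label* $A\in\mathbb Z_3^F$ determines two addresses for each port.

| Port $p$ | Key address $\kappa_p$ | Read address $\nu_p$ |
|---|---|---|
| slot $(f,w,r)$ | $A_f$ | $\tilde x_{f,w,r}$ |
| pair $(u,w)$ | $(\tilde x_{0,wu,1},\ \tilde x_{c_u,u,1})$ | $(\tilde x_{0,w,2},\ \tilde x_{c_*,e,2})$ |

Give the pair ports the distinct weights $1,2,4,\dots$, with total $W_2$. Set $Q=dW_2+1$. Number the slots $0,\dots,d-1$, and give slot number $j$ the weight
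$$Q(d2^d+2^j).\tag{3}$$
Write $\omega_p$ for the weight of port $p$. For an integer $\ell$ chosen below, put $m=\ell\sum_p\omega_p$.

*The building block:* A *table* for port $p$ has one cell of $\omega_p\ell$ trits for each of its three or nine addresses. The block takes $A,x,\mu$, a *payload* $P\in\mathbb Z_3^m$, and tables $b=(b_p)$. It draws fresh uniform tables $D=(B_p)$ and produces
$$E=P+\big(B_p[\kappa_p]\big)_p,\qquad V=\big(b_p[\nu_p]\big)_p.\tag{4}$$
We call the cells $B_p[\kappa_p]$ *keys*. The keys hide the payload, and $V$ has exactly enough room to deliver them later.

*Lemma 1:* Suppose some finite action has no bad points. There is a block schedule with the following properties. The modes are fixed in advance. Each $b_p$ is zero or a table $B_p$ from a specified earlier time. Each slot input is zero or a specified component of an earlier label. For all labels and payloads, the outputs $(E,V)$ through block $\beta+2$ determine the payloads of block $\beta$.

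*Proof:* Join each point $z$ to the points $wz\ne z$ with $w\in\Omega$. This graph has degree less than $|\Omega|$, so it has a proper coloring $\gamma$ with colors in $F\setminus\{0\}$. Index time by $(\beta,z)$, where $\beta\ge1$ is the block number.

*Encoding:* At $(\beta,z)$ use $c_w=\gamma(wz)$ and $c_*=\gamma(z)$. Then $c_w=c_e$ exactly when $wz=z$, so (2) holds. For a slot $\alpha=(f,w,r)$ and a pair $p=(u,w)$, set
$$x_\alpha(\beta,z)=A_f(\beta-r,wz),\qquad b_\alpha(\beta,z)=B_\alpha(\beta-r,wz),$$
$$b_p(\beta,uz)=B_p(\beta-1,z).$$
Terms with nonpositive block number are zero. These choices give $\tilde x=x$.

*Decoding:* At $(\beta,z)$, slot port $\alpha$ outputs its key from $(\beta-r,wz)$. For $p=(u,w)$, the key address at $(\beta,z)$ and the read address at $(\beta+1,uz)$ both equal
$$\big(A_0(\beta-1,wuz),\ A_{\gamma(uz)}(\beta-1,uz)\big).$$
Thus every key appears in $V$ at a known time within two blocks. Subtracting the keys from $E$ gives the payloads. ∎

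The converse lemma allows the payloads to depend on all past tables. This is what lets it cover feedback.

*Lemma 2:* Let $0<\delta<1$ and $\ell\ge1/\delta$. Consider $n$ uses of the block. Let $M_0$ be a finite random variable independent of $D^n$, and let $J$ take at most $3^{kn}$ values. Suppose all inputs of the block are functions of $(M_0,J,D^n)$, and each $P_i$ is a function of $(M_0,J,D^{i-1})$. If
$$H(A^n|M_0,D^n,\mu^n,b^n)\ge(k-\delta)n,\tag{5}$$
$$H(E^n|M_0,J,V^n)\le\delta\ell n,\tag{6}$$
then some action on $[n]$ has $O(\delta^{1/4}n)$ bad points.

For the proof, see Appendices A–C.

Compute a rational $\delta\in(0,1)$ that makes this bound less than $\lambda n$, and fix
$$\ell=\lceil3^{k+1}(d+2)/\delta\rceil.\tag{7}$$
With these choices, the hypotheses of Lemma 2 imply that the machine halts.

*Proof of Theorem 2:* The sender inputs $P$ and vectors $U_\alpha\in\mathbb Z_3^m$, one for each slot. The relay inputs $\mu,b$ and vectors $G_\alpha\in\mathbb Z_3^m$. In addition to $D$, the channel draws an independent uniform matrix $\Gamma\in\mathbb Z_3^{F\times m}$. It runs the block with
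$$A=\Gamma P,\qquad x_\alpha=\langle G_\alpha,U_\alpha\rangle,$$
and outputs $Y_0=(E,V)$ and $Y_1=(D,\Gamma)$. Set $R^*=m$.

The output $E$ is independent of the inputs, and $V$ is a function of them. The cut-set bound therefore gives $C\le m$.

*Achievability:* Suppose the machine halts. To put an earlier $A_f$ into slot $\alpha$, the sender inputs the corresponding payload as $U_\alpha$. The relay inputs row $f$ of the corresponding matrix as $G_\alpha$. Lemma 1 now gives rates approaching $m$ without feedback.

*Converse:* Give the sender both outputs, and suppose $C>m-1$. By Fano's inequality there are arbitrarily long codes with $I(M;Y_0^n)\ge(m-1)n$.

The sequence $Y_1^n$ is independent of $M$ and determines the relay's inputs. Given $Y_1^n$, the sequence $V^n$ is a function of $x^n$, and $Y_0^n$ is a function of $(P^n,x^n)$. Hence
$$I(M;V^n)\le dn,\qquad I(M;Y_0^n)\le H(P^n|Y_1^n)+dn.$$
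Since $H(E^n)\le mn$, it follows that
$$H(E^n|M,V^n)\le(d+1)n,\qquad H(P^n|Y_1^n)\ge(m-d-1)n.\tag{8}$$

We next show that the labels are nearly uniform given the relay's observations. Consider any $P$ independent of $\Gamma$, and let $a$ be its largest probability. Then $H(P)\le1+(1-a)m$. An independent copy $P'$ satisfies $\Pr(\Gamma P=\Gamma P')\le a+3^{-k}$. Bounding entropy below by collision entropy and using Jensen's inequality gives
$$H(\Gamma P|\Gamma)\ge-\log(a+3^{-k})\ge k-3^k\,\frac{m+1-H(P)}m.\tag{9}$$

By induction, $P^i$ is a function of $(M,Y_1^{i-1})$. Thus the relay's outputs from time $i$ onward are independent of $(P^i,Y_1^{i-1})$. Apply (9) conditionally on $(P^{i-1},Y_1^{i-1})$, and use (7) and (8):
$$H(A^n|Y_1^n)\ge\sum_iH(A_i|P^{i-1},Y_1^n)\ge kn-\frac{3^k(d+2)n}m\ge(k-\delta/3)n.\tag{10}$$

Generate $M$ by drawing a list of $K=3^{kn}$ independent uniform messages and choosing an independent uniform index $J$ in the list. Let $M_0$ consist of the list and $\Gamma^n$. Given $(M_0,D^n)$, the law of $A^n$ is the empirical law of $K$ independent samples from its law given $Y_1^n$. The expected $\chi^2$-divergence between these laws is at most $(K-1)/K$. Relative entropy is at most $\log(1+\chi^2)$, so
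$$H(A^n|M_0,D^n)\ge H(A^n|Y_1^n)-\log2.\tag{11}$$

The pair $(\mu^n,b^n)$ is a function of $(M_0,D^n)$, and $P_i$ is a function of $(M_0,J,D^{i-1})$. Equations (10) and (11) give (5) for large $n$, and (8) gives (6). By Lemma 2, the machine halts. ∎

*Proof of Theorem 3:* The sender inputs $P$. Relay 1 inputs $(\mu,b)$. Relay 2 inputs $x$ and a vector of $m$ trits, which the receiver observes as $Y_0$. The channel draws $A$ uniformly and independently of $D$, and outputs
$$Y_1=D,\qquad Y_2=(A,E,V).$$
Clearly $C\le m$.

*Achievability:* If the machine halts, the relays follow Lemma 1 without feedback. Relay 2 decodes the payloads and forwards them, so $C=m$.

*Converse:* Give $Y_0$ to both relays and all outputs to the sender. Suppose $C>m-\delta$, and take a code with $I(M;Y_0^n)\ge(m-\delta)n$. Then
$$H(Y_0^n|M)\le\delta n.\tag{12}$$
Put $M_0=M$ and $J=A^n$. The functional hypotheses of Lemma 2 hold by causality. Since $(D^n,Y_0^n)$ determines $(\mu^n,b^n)$, the left side of (5) is at least
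$$H(A^n|M,D^n,Y_0^n)\ge kn-H(Y_0^n|M)\ge(k-\delta)n.$$

It remains to prove (6). The sequence $Y_0^i$ is a function of $Y_2^{i-1}$. Hence $I(M;Y_2^n)\ge(m-\delta)n$, and
$$H(Y_2^n|M)\le(m+k+\delta)n.\tag{13}$$
The pair $(A_i,E_i)$ is independent of $(M,Y_2^{i-1},V_i)$. Therefore
$$(m-\delta)n\le\sum_iI(M;V_i|Y_2^{i-1})\le\sum_iH(V_i|V^{i-1},Y_0^{i-1}).$$
Given $(D^n,Y_0^{i-1})$, the output $V_i$ is a function of the $d$ trits $x_i$. The chain rule now gives
$$I(D^n;V^n,Y_0^n)\ge\sum_iI(D^n;V_i|V^{i-1},Y_0^{i-1})\ge(m-d-\delta)n.$$
Because $D^n$ and $M$ are independent, the left side is at most $H(V^n|M)+H(Y_0^n|M)$. Combining this with (12) and (13), we obtain
$$H(E^n|M,A^n,V^n)\le H(Y_2^n|M)-H(V^n|M)\le(k+d+3\delta)n.$$
By (7), this proves (6). So the machine halts.

Finally, $t$ independent parallel copies of a channel have exactly $t$ times its capacity, in any configuration. For one direction, run separate codes. For the other, simulate each parallel use by $t$ successive uses. Taking $t=\lceil1/\delta\rceil$ and $R^*=tm$ gives (1). ∎

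*Proof of Theorem 4:* The sender inputs $(A,x,P)$ and the relay inputs $(\mu,b)$. The outputs are $Y_0=(A,E,V)$ and $Y_1=D$. As in Theorem 2, the cut-set bound is at most $R^*=m+k$.

*With feedback:* Fix a mode. At each time the sender transmits a fresh payload, puts $k$ further message trits in the slots $(f,e,2)$, and sets the other slots to zero. All pair ports then have key address $(0,0)$.

The first label is zero. Afterwards, $A_f$ is the first trit of the previous key of port $(f,e,2)$. The sender knows this key from $E-P$. By induction, the relay knows every label and hence every past key.

The relay fills all cells of each table with the previous key of that port, with one change: in port $(f,e,2)$, it replaces the first trit of cell $j$ by $j$. The receiver reads the extra message trits from $V$ and the displaced key trits from $A$. It then recovers the previous payload. This achieves $m+k$ for every machine.

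*Without feedback:* If the machine halts, Lemma 1 achieves $m+k$, with the labels carrying $k$ message trits per use.

Conversely, suppose the capacity is $m+k$. Take a long code with $I(M;Y_0^n)\ge(m+k-\delta/2)n$. The sequence $E^n$ is independent of $M$, and $A^n$ is a function of $M$. Thus
$$H(A^n|D^n)=H(A^n)\ge(k-\delta/2)n.$$
Also $I(M;A^n,V^n)\le I(M;A^n,V^n|D^n)\le(k+d)n$, which gives $H(E^n|M,V^n)\le(d+1)n$. The message list used for (11) now supplies the hypotheses of Lemma 2. Hence the machine halts. ∎

*Proof of Theorem 1:* Under (a), number the relays so that $O_1\supseteq\dots\supseteq O_N$, and put $O_{N+1}=\{0\}$. Decode-and-forward [5], [6] achieves
$$\max_{p(x_0,\dots,x_N)}\ \min_{1\le j\le N+1}I(X_0,\dots,X_{j-1};Y_{O_j}|X_j,\dots,X_N).$$
By nesting, term $j$ is the value of the cut with relays $j,\dots,N$ on the receiver's side. This proves (b). The cut-set bound is the maximum of a computable continuous function on a simplex, so (b) implies (c). Clearly (c) implies (d).

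Suppose (a) fails. There are two cases.

1. Some relay is not given $Y_0$. Assign it the role of the relay in Theorem 2.
2. All relays are given $Y_0$, but two have incomparable sets. Assign them the roles in Theorem 3. Place $D$ in an output given to the first and not the second. Place $(A,E,V)$ in an output given to the second and not the first.

Make all unused inputs and outputs constant. In either case we obtain a channel satisfying (1) for the given configuration.

For $t$ parallel copies, the gap in (1) is $t$, while $L$ grows linearly in $t$. If (d) held, we could search for $t$ with $\varphi(L)<t/2$. Comparing the estimate with $tR^*-t/2$ would then decide whether the machine halts. Thus (d) fails. ∎

## V. CONCLUSION

For discrete memoryless relay networks with noiseless output feedback, a general algorithm for capacity exists exactly when the configuration is nested. In that case the cut-set bound is tight. Feedback to the sender can increase capacity, but it does not change this classification, and it is undecidable whether receiver-transmitter feedback increases the capacity of a given channel. Computable capacity formulas for the other configurations must therefore restrict the channel law.

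## APPENDIX A

## AN INEQUALITY FOR THE ADDRESSES

Assume the hypotheses of Lemma 2, and put $\Theta=(M_0,D^n,\mu^n,b^n)$. Take any coupling in which $(\Theta,J)$ and $(\Theta,J')$ both have the original law. Primes denote variables evaluated at $(M_0,J',D^n)$. The two runs share $D^n,\mu^n$ and $b^n$. Define
$$d_\kappa=\sum_{p,i}\omega_p\mathbf1\{\kappa_{p,i}\ne\kappa'_{p,i}\},\qquad d_\nu=\sum_{p,i}\omega_p\mathbf1\{\nu_{p,i}\ne\nu'_{p,i}\}.$$

Let $\Upsilon$ list $J,J'$ and all addresses in both runs, so that $H(\Upsilon)=O(n)$. Equal read addresses give equal cells. Hence
$$H(V^n,V'^n|\Upsilon)\le mn+\ell\,\mathbb E d_\nu.\tag{14}$$

Given $(M_0,\Upsilon,E^n,E'^n)$, the cells that serve as keys in neither run determine all of $D^n$. Indeed, once $D^{i-1}$ is known, so are $P_i$ and $P_i'$. Equation (4) then gives the remaining cells of $D_i$. Counting the unused cells yields
$$H(D^n|M_0,\Upsilon,E^n,E'^n)\le H(D^n)-mn-\ell\,\mathbb E d_\kappa.\tag{15}$$

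By the chain rule, $H(D^n)=H(D^n|M_0)$ is at most the sum of $H(\Upsilon)$, the left sides of (14) and (15), and the left side of (6) for each run. Since $\ell\ge1/\delta$, we obtain
$$\mathbb E(d_\nu-d_\kappa)\ge-O(\delta n).\tag{16}$$

We now pass to exactly uniform labels. Put $\mathcal T=F\times[n]$ and call its elements *positions*. For each value $\theta$ of $\Theta$, use Fact 2 to couple $A^n$ with a uniform $\bar A\in\mathbb Z_3^{\mathcal T}$. Extend this coupling to $J$. By (5) and Jensen's inequality, the expected distance between $A^n$ and $\bar A$ is at most $n\sqrt{k\delta}$.

Given $\theta$, draw a random map $\xi$ by sampling each $\xi(a)$ independently from the law of $J$ given $(\Theta,\bar A)=(\theta,a)$. Taking $\bar A$ uniform and independent of $(\Theta,\xi)$, and setting $J=\xi(\bar A)$, reproduces the coupling. For fixed $(\theta,\xi)$, the modes are fixed and each $\tilde x_{\alpha,i}$ is a function $g_{\alpha,i}(\bar A)$.

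For $T\subseteq\mathcal T$, obtain $\bar A^T$ by adding independent uniform elements of $\{1,2\}$ to the coordinates in $T$. For fixed $(\theta,\xi)$, let $\Phi(T)$ be the expectation of $d_\nu-d_\kappa$ when the addresses are computed from $(\bar A,g(\bar A))$ and $(\bar A^T,g(\bar A^T))$.

Choose $T=T(\theta,\xi)$ to minimize $\Phi$. The vector $\bar A^T$ is still uniform and independent of $(\Theta,\xi)$. Hence (16) applies to $J=\xi(\bar A)$ and $J'=\xi(\bar A^T)$. Replacing the actual labels by $\bar A$ and $\bar A^T$ changes its left side by $O(\sqrt\delta\,n)$. Some $(\theta,\xi)$ therefore satisfies
$$\Phi(T)\ge-O(\sqrt\delta\,n)\qquad\text{for every }T\subseteq\mathcal T.\tag{17}$$
We fix this choice.

## APPENDIX B

## NEARLY PROPER THREE-COLORINGS

The following is a version of the stability results in [16], [17]. We include a proof of the form needed here.

*Lemma 3:* Let $g:\mathbb Z_3^{\mathcal T}\to\mathbb Z_3$ and $q=\Pr\{g(\bar A)=g(\bar A^{\mathcal T})\}$. There are a position $t$ and a permutation $\tau$ of $\mathbb Z_3$ such that
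$$\Pr\{g(\bar A)\ne\tau(\bar A_t)\}=O(\sqrt q),$$
with an absolute constant.

*Proof:* We may assume that $q$ is smaller than a suitable absolute constant. Let $p_c=\Pr(g=c)$. Let $a_j$ be the total squared Fourier weight of the three indicators $\mathbf1\{g=c\}$ on characters involving exactly $j$ coordinates. Then
$$\sum_ja_j=1,\qquad a_0=\sum_cp_c^2,\qquad q=\sum_j(-1/2)^ja_j.$$
Consequently,
$$q\ge\frac32\sum_c(p_c-1/3)^2+\frac38\sum_{j\ge2}a_j.\tag{18}$$

Fix $c$ and put $\psi=\mathbf1\{g=c\}-1/3$. Write its degree-one part as $\eta=\sum_t\eta_t(\bar A_t)$, and put $v_t=\mathbb E\eta_t^2$. By (18),
$$\|\psi-\eta\|_2=O(\sqrt q),\qquad v:=\sum_tv_t=2/9+O(\sqrt q).$$
The $\eta_t$ are independent and centered, with $\eta_t^2\le3v_t$. Hoeffding's inequality gives $\|\eta\|_8=O(1)$. Thus the degree-two function $\Delta=\eta^2-\sum_t\eta_t^2$ has $\|\Delta\|_4=O(1)$.

Since $\psi^2=\psi/3+2/9$, orthogonality and Hölder's inequality give
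$$2\sum_{t\ne t'}v_tv_{t'}=\mathbb E[\eta^2\Delta]=\mathbb E[(\eta-\psi)(\eta+\psi)\Delta]+\tfrac13\mathbb E[(\psi-\eta)\Delta]=O(\sqrt q).$$
The left side is at least $2v(v-\max_tv_t)$. Hence $\|\psi-\eta_t\|_2^2=O(\sqrt q)$ for some $t$.

This position is the same for all three colors. Otherwise two of the functions $\psi$ would have inner product $O(q^{1/4})$, whereas their inner product is $-1/9+O(\sqrt q)$. Summing the conditional variances of the three indicators now gives
$$\mathbb E\Big[1-\sum_c\Pr(g=c|\bar A_t)^2\Big]=O(\sqrt q).$$
Let $\tau(a)$ be a most likely color given $\bar A_t=a$. Its error probability is at most this expectation. The map $\tau$ is onto because every $p_c$ is close to $1/3$. ∎

## APPENDIX C

## PROOF OF LEMMA 2

We continue from (17). Throughout, "few" means $O(\delta^{1/4}n)$.

*Step 1: Slots copy single positions.* Let $q_{\alpha,i}$ be the value of $q$ in Lemma 3 for $g_{\alpha,i}$. In $\Phi(\mathcal T)$, slot $\alpha$ at time $i$ contributes $-\omega_\alpha q_{\alpha,i}$. A pair port $p=(u,w)$ contributes at most $\omega_pq_{(0,wu,1),i}$. Every slot weight exceeds $W_2$, so (17) gives
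$$\sum_{\alpha,i}q_{\alpha,i}=O(\sqrt\delta\,n).$$

Let $\pi_\alpha(i)$ be the position supplied by Lemma 3, making identical choices for identical functions. By the definition of $\tilde x$,
$$c_w(i)=c_e(i)\quad\Longrightarrow\quad\pi_{0,w,1}(i)=\pi_{0,e,1}(i).\tag{19}$$

Define *key sets* $K_{p,i}$ and *read sets* $N_{p,i}$ as follows. For a slot $\alpha=(f,w,r)$, they are $\{(f,i)\}$ and $\{\pi_\alpha(i)\}$. For $p=(u,w)$, they are
$$K_{p,i}=\{\pi_{0,wu,1}(i),\pi_{c_u(i),u,1}(i)\},\qquad N_{p,i}=\{\pi_{0,w,2}(i),\pi_{c_*(i),e,2}(i)\}.$$
Outside the error events of Lemma 3, an address changes exactly when its set meets $T$. The sum of the error probabilities is $O(\delta^{1/4}n)$ by the Cauchy–Schwarz inequality. Thus, for every $T$,
$$\Psi(T):=\sum_{p,i}\omega_p\big(\mathbf1\{N_{p,i}\cap T\ne\emptyset\}-\mathbf1\{K_{p,i}\cap T\ne\emptyset\}\big)\ge-O(\delta^{1/4}n).\tag{20}$$

*Step 2: The maps are nearly bijections.* Let $\Lambda_f$ be the set of slots with first coordinate $f$, and let $w_f$ be their total weight.

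We claim that $\Lambda_f$ is the only multiset of slots with total weight $w_f$. Each weight in (3) lies strictly between $Qd2^d$ and $Q(d+1)2^d$, and $|\Lambda_f|\le d$. A multiset with more than $|\Lambda_f|$ elements is therefore too heavy, and one with fewer is too light. With exactly $|\Lambda_f|$ elements, its terms $2^j$ must sum to a number with $|\Lambda_f|$ binary ones. A repeated term would cause a carry and leave fewer ones. The claim follows.

Define the *load* of $t$ as $\sum_{\alpha,i}\omega_\alpha\mathbf1\{\pi_\alpha(i)=t\}$. Let $T_0$ contain the positions $(f,j)$ whose load is less than $w_f$. Each falls short by at least $Q$ and is hit by at most $d$ pairs $(\alpha,i)$. Therefore
$$\Psi(T_0)\le(-Q+dW_2)|T_0|=-|T_0|.$$
So $T_0$ has few elements.

The total load is $n\sum_fw_f$, so the total excess equals the total shortfall. All but few positions $(f,j)$ thus have load exactly $w_f$. By the claim, each such position is hit exactly once by each $\pi_\alpha$ with $\alpha\in\Lambda_f$.

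Change few values to make every $\pi_{f,w,r}$ a bijection from $[n]$ to $\{f\}\times[n]$. Inequality (20) remains valid with a larger constant, and (19) holds for all but few $i$.

*Step 3: Key pairs nearly coincide with read pairs.* The slot ports now contribute zero to $\Psi$. For each pair port, the $n$ key sets are disjoint two-element sets, and so are the $n$ read sets. For a two-element set $\sigma$, put
$$h(\sigma)=\sum_{\text{pair ports }p}\omega_p\big(\mathbf1\{\sigma\text{ is a read set of }p\}-\mathbf1\{\sigma\text{ is a key set of }p\}\big).$$
Then $\sum_\sigma h(\sigma)=0$ and $\Psi(T)=\sum_{\sigma\cap T\ne\emptyset}h(\sigma)$.

Fix a pair port, and let $\mathcal M$ be the collection of its key sets with $h<0$. Form $T$ by choosing one uniform element of each set in $\mathcal M$ and including each position outside these sets with probability $1/2$. Make all choices independently. A set in $\mathcal M$ meets $T$ surely. Every other two-element set meets it with probability $3/4$. Hence
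$$\mathbb E\Psi(T)=\tfrac14\sum_{\sigma\in\mathcal M}h(\sigma)\le-|\mathcal M|/4.$$
By (20), $\mathcal M$ has few elements.

Every set with $h<0$ is a key set of some pair port. Since $h$ is integer valued, is bounded in magnitude by $W_2$, and sums to zero, few sets have $h\ne0$. When $h(\sigma)=0$, uniqueness of binary expansions shows that $\sigma$ is a key set and a read set of exactly the same ports.

*Step 4: The bijections give an action.* Ports $(u,w)$ and $(e,w)$ have the same read sets. By Step 3, for all but few $i$ and every pair port $(u,w)$, there is a $j$ with $K_{(u,w),i}=K_{(e,w),j}$. Colors are nonzero, so this means
$$\pi_{0,wu,1}(i)=\pi_{0,w,1}(j),\qquad\pi_{c_u(i),u,1}(i)=\pi_{c_e(j),e,1}(j).$$
The second equality gives $c_u(i)=c_e(j)$ and determines $j$ independently of $w$.

Define permutations of $[n]$ by $\rho_w=\pi_{0,e,1}^{-1}\pi_{0,w,1}$. Taking $w=e$ gives $j=\rho_u(i)$. Thus, for all but few $i$,
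$$\rho_{wu}(i)=\rho_w(\rho_u(i)),\qquad c_u(i)=c_e(\rho_u(i)).\tag{21}$$

Let each generator $s\in S$ act by $\rho_s$. Since $\rho_e$ is the identity, (21) shows that $\rho_{s^{-1}}$ and $\rho_s^{-1}$ differ at few points. Induction on word length then gives $wi=\rho_w(i)$ for every $w\in\Omega$, apart from few $i$.

Outside all the exceptional sets, (19) shows that $c_w(i)=c_e(i)$ implies $wi=i$. Equation (21) gives the reverse implication. Therefore
$$\{w\in\Omega:wi=i\}=\{w:c_w(i)=c_e(i)\}\in\mathcal A$$
by (2). All but few points are good. ∎
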